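\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}

\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\fX}{\mathfrak X}
\newcommand{\fp}{\mathfrak p}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\retr}{retr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[How many Brownian motions does RSGD need?]{How many Brownian motions does Riemannian stochastic gradient descent need?}
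\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Riemannian stochastic gradient descent; diffusion approximation; weak error; lower bounds; sums of squares}
\subjclass[2020]{Primary 62L20; Secondary 58J65, 60H10, 11E25}

\begin{abstract}
Gess, Kassing and Rana approximate Riemannian stochastic gradient descent (RSGD) with weak order $2$ by an SDE with regular coefficients and infinite-dimensional noise. We determine what is lost if the noise is finite-dimensional. On every compact manifold of dimension $d\ge3$ we construct a smooth random loss for which no SDE with finitely many Brownian motions and coefficients bounded in $\cC^\infty$ has a higher order than the gradient flow. For $m$ Brownian motions and coefficients bounded in $\cC^k$, the optimal worst-case order is exactly $k/(k-j)$ when $d^j\ll m\ll d^{j+1}$ and $1\le j<k/2$. In the class $k=5$ used by Gess, Kassing and Rana, the order passes through the values $1$, $5/4$, $5/3$ and $2$ as $m$ grows, and order $2$ takes $m\asymp d^3$. The first step is located at a topological invariant of the manifold. The order $5/4$ already occurs in principal component analysis.
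\end{abstract}

\maketitle

\section{Introduction}

Consider the task of minimizing a function $f$ on a Riemannian manifold $M$ from random estimators of its gradient, as in online principal component analysis (PCA). For small learning rates, the resulting algorithm is often studied through a stochastic differential equation (SDE). The classical Euclidean model \cite{LTE17,LTE19} has one Brownian motion per parameter. Its diffusion coefficient is the square root of the noise covariance, which is in general only Lipschitz continuous where the covariance degenerates. The stochastic modified flows of \cite{GKK24,GKR24} have regular coefficients, but are driven by an infinite-dimensional Wiener process. In this work, we show that this trade-off cannot be avoided, and we compute the best weak order that regular coefficients allow for a given number of Brownian motions.

We begin with the setting of \cite{GKR24}; the notation is collected in Appendix~\ref{sec:notation}. Let $M$ be a compact, connected $\cC^\infty$-Riemannian manifold of dimension $d$ without boundary, isometrically embedded in some $\R^N$. Let $(\Xi,\vartheta)$ be a probability space for which $H:=L^2((\Xi,\vartheta);\R)$ is separable. For an integer $k\ge2$ we use the assumption
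\begin{itemize}
\item[$(\mathrm A_k)$] $\grad\tilde f\in\tilde\fX_b^{k\vee5}(M)$ has mean $\grad f$ and uniformly bounded third moments, and $\retr$ is a uniform second order retraction, for instance $\exp$.
\end{itemize}
We call the problem \emph{smooth} if $(\mathrm A_k)$ holds for all $k$. Given i.i.d.\ samples $\xi_n\sim\vartheta$, RSGD with learning rate $\eta\in(0,1]$ is the recursion
\[
Z_n^\eta(x)=\retr_{Z_{n-1}^\eta(x)}\bigl(-\eta\grad\tilde f(Z_{n-1}^\eta(x),\xi_n)\bigr),\qquad Z_0^\eta(x)=x.
\]
Put $\bar G=\grad f-\grad\tilde f$ and let $\Sigma(x)$ be the covariance of $\bar G(x,\cdot)$. The Riemannian stochastic modified flow (RSMF) is the solution to
\begin{equation}\label{eq:RSMF}
dX_t^\eta=B^\eta(X_t^\eta)\,dt+\sqrt\eta\,\bar G(X_t^\eta,\cdot)\circ dW_t,
\end{equation}
where $W$ is a cylindrical Wiener process on $H$ and
\[
B^\eta=-\grad f-\frac\eta2\Bigl(\nabla_{\grad f}\grad f+\int_\Xi\nabla_{\bar G(\cdot,\xi)}\bar G(\cdot,\xi)\,\vartheta(d\xi)\Bigr).
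\]
By \cite[Theorem~5.1]{GKR24}, the weak error between RSGD and the RSMF is $O(\eta^2)$. The semigroup estimates in that proof rest on the fact that, uniformly in $\eta$, the drift in \eqref{eq:RSMF} has four bounded derivatives and the diffusion coefficient has five. We keep this requirement and restrict the dimension of the noise.

\begin{definition}
Let $m\in\N$ and $k\ge2$. An \emph{$(m,k)$-model} is a family of SDEs on $M$,
\[
dY_t^\eta=F_0^\eta(Y_t^\eta)\,dt+\sum_{i=1}^mF_i^\eta(Y_t^\eta)\circ dW_t^i,\qquad\eta\in(0,1],
\]
driven by $m$ independent Brownian motions, such that
\[
\sup_{\eta\in(0,1]}\Bigl(\|F_0^\eta\|_{\fX_b^{k-1}(M)}+\sum_{i=1}^m\|F_i^\eta\|_{\fX_b^k(M)}\Bigr)<\infty.
\]
It is an \emph{$(m,\infty)$-model} if this holds for every $k$. It has \emph{weak order} $p$ if for all $T>0$ and $g\in\cC^4_b(M)$
\[
\cE_g(\eta):=\sup_{x\in M}\max_{n\le T/\eta}\bigl|\E[g(Z_n^\eta(x))]-\E[g(Y_{n\eta}^\eta(x))]\bigr|=O(\eta^p).
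\]
\end{definition}

The dependence on $\eta$ is otherwise arbitrary. The coefficients may oscillate, they need not have an expansion in $\eta$, and the noise is not assumed to be of size $\sqrt\eta$.

Our lower bounds only use means and covariances. We fix any $T>0$ and write $\cE(\eta)$ for the maximum of $\cE_g(\eta)$ over the monomials $g$ of degree $1$ and $2$ on $\R^N$. Let $\fp(d,2q)$ be the Pythagoras number, that is, the least $m$ such that every sum of squares of real forms of degree $q$ in $d$ variables is a sum of $m$ such squares. It exceeds $\frac{q!}{(2q)!}d^q$.

\begin{theorem}[See Theorem~\ref{thm:lower} and Section~\ref{sec:prooflower}]\label{thm:intro1}
Let $f\in\cC^\infty(M)$ be any objective function and $\retr$ any uniform second order retraction.
\begin{enumerate}
\item[(i)] For every $j\in\N$, one can write $f$ as the average of finitely many smooth losses $\tilde f(\cdot,\xi)$ such that every $(m,k)$-model with $k>2j$ and $m<\fp(d,2j+2)$ satisfies
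\[
\liminf_{\eta\to0}\eta^{-k/(k-j)}\cE(\eta)>0.
\]
\item[(ii)] If $d\ge3$, there is a smooth problem with objective $f$ for which no $(m,\infty)$-model, with any $m\in\N$, has a weak order $p>1$.
\end{enumerate}
\end{theorem}

The gradient flow has order $1$, and for a smooth problem the coefficients of the RSMF are bounded in every $\cC^k$. In the example of part (ii), the whole gain in order achieved by the RSMF thus depends on its noise being infinite-dimensional.

The second main result shows that the exponents in part (i) are sharp. Let $\nu=\nu(M)\in[d,2d]$ be the least number of continuous vector fields that span every tangent space, and set
\[
m_1:=\nu,\qquad m_j:=2(\nu+\nu^2+\dots+\nu^j)+d\quad(j\ge2).
\]

\begin{theorem}[See Theorem~\ref{thm:upper}]\label{thm:intro2}
Let $1\le j<k$. Every problem satisfying $(\mathrm A_k)$ has an $(m_j,k)$-model of weak order $\min\{2,k/(k-j)\}$.
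\end{theorem}

Let $p_k(M,m)$ be the supremum of all $p\le2$ such that every smooth problem on $M$ has an $(m,k)$-model of weak order $p$. The two theorems give
\[
p_k(M,m)=\frac k{k-j}\qquad\text{if }1\le j<\frac k2\text{ and }m_j\le m<\fp(d,2j+2),
\]
and we will also see that $p_k(M,m)=1$ if $m<\nu(M)$. In particular, the number of Brownian motions that guarantees order $2$ is $d^{\lceil k/2\rceil}$, up to factors depending only on $k$. For the class used in \cite{GKR24} we obtain the following values, where the two middle ranges are nonempty for large $d$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c}
\text{number of Brownian motions}&p_5(M,m)\\\hline
m<\nu(M)&1\\
\nu(M)\le m\le d^2/12&5/4\\
13d^2\le m\le d^3/120&5/3\\
m\ge29d^3&2
\end{array}
\]
The first threshold is exact, while the other two are located up to absolute constants. The bound on the derivatives is essential: for $k=2$, already $\nu(M)$ Brownian motions give order $2$.

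The exponents arise as follows. Suppose that $\bar G$ vanishes to order $j$ at a point. On a ball of radius $r$ around this point, an accurate model must have a diffusion coefficient of size $\sqrt\eta\,r^j$, and this coefficient is a polynomial up to an error $O(r^k)$. Below the scale $r=\eta^{1/(2(k-j))}$, its covariance is therefore essentially a sum of $m$ squares of polynomials. If $\Sigma$ needs more squares, an error of size $\eta r^{2j}=\eta^{k/(k-j)}$ remains. For the upper bound we show that, with $m_j$ Brownian motions, there is no obstruction above this scale. At each scale we place the noise in a bundle of rank $O(d^j)$ built from its jets, and we embed the bundles of consecutive scales compatibly into one fixed Euclidean space.

Section~\ref{sec:prelim} recalls the results that we use. The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:examples} applies both to PCA on spheres and projective spaces.

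\subsection{Overview of the literature}
Stochastic modified equations for SGD go back to Li, Tai and E \cite{LTE17,LTE19}, and online PCA on the sphere was treated in \cite{FLL18}. Gess, Kassing and Konarovskyi \cite{GKK24} introduced cylindrical noise in order to obtain regular coefficients and to match the multi-point motion. They illustrate the first issue by $\Sigma(y)=y^2$, whose square root is $|y|$. This covariance has the smooth factor $y$, so the example leaves room for a better finite-dimensional factorization. Our lower bounds apply to all such factorizations, exact or approximate, and only involve the one-point motion. After the Riemannian theory of \cite{GKR24}, diffusion approximations were developed in Hilbert spaces \cite{CLNY26} and in Wasserstein space \cite{OLY26}. The leading error terms of several specific models are computed in \cite{AP24}, and a necessary condition for the validity of the usual SDE is given in \cite{LMA21}. We do not know of earlier lower bounds on the weak order in terms of the dimension of the noise.

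A positive semidefinite $\cC^2$-matrix function has a locally Lipschitz square root \cite{Fre68}. Sums of squares of higher regularity are studied in \cite{FP78,BBCP06,Mac23} for functions and in \cite{KS21} for matrices. From this literature we borrow the idea of finding obstructions in Taylor polynomials. There, one uses nonnegative forms that are not sums of squares. A noise covariance is always an integral of squares, so we use the number of squares instead, for which see \cite{CDLR82,CLR95,Sch17}. The coloring argument in Lemma~\ref{lem:extension} follows Donaldson's method for quantitative transversality \cite{Don96}. A quantitative extension of frames is also used in Tao's multiscale embedding of the Heisenberg group \cite{Tao21}.

\section{Modified Flows, Spanning Fields and Sums of Squares}\label{sec:prelim}

We regard $\bar G(x)$ as the operator $H\to T_xM\subset\R^N$ given by $h\mapsto\int\bar G(x,\xi)h(\xi)\,\vartheta(d\xi)$, so that $\Sigma=\bar G\bar G^*$. Under $(\mathrm A_k)$, dominated convergence shows that $x\mapsto\bar G(x)$ is of class $\cC^{k\vee5}$. Likewise, $F^\eta(x):\R^m\to T_xM$ denotes the matrix with columns $F_1^\eta(x),\dots,F_m^\eta(x)$.

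The following statement combines Theorems~3.1 and~5.1, Proposition~4.6 and Lemma~5.2 of \cite{GKR24} in the compact case.

\begin{theorem}[\cite{GKR24}]\label{thm:GKR}
Assume $(\mathrm A_k)$. The gradient flow has weak order $1$ and the RSMF has weak order $2$. For $g\in\cC_b^4(M)$ and $T>0$, the functions $\Psi_t^\eta(x)=\E[g(X_t^\eta(x))]$ are bounded in $\cC_b^4(M)$, uniformly in $t\le T$ and $\eta\le1$.
\end{theorem}

We turn to $\nu=\nu(M)$. Spanning is an open condition, so there are smooth spanning fields $V_1,\dots,V_\nu$. Let $V(x):\R^\nu\to T_xM$ have these fields as columns. After replacing $V$ by $(VV^*)^{-1/2}V$ we may assume that
\begin{equation}\label{eq:frame}
V(x)V(x)^*=\id_{T_xM}\qquad\text{for all }x\in M.
\end{equation}
We fix such a $V$. The gradients of the components of an immersion span $TM$, so $d\le\nu\le2d$ by Whitney's theorem. Conversely, $V^*$ is a bundle monomorphism $TM\to M\times\R^\nu$, and if $\nu>d$ then Hirsch's theorem \cite{Hir59} gives an immersion into $\R^\nu$. Hence $\nu=d$ if $M$ is parallelizable, and otherwise $\nu$ is the least dimension of a Euclidean space in which $M$ immerses.

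Finally, let $Q$ be a real form of degree $2q$ in $d$ variables that is a sum of squares of polynomials. Its \emph{length} $\ell(Q)$ is the least number of squares needed. The polynomials are necessarily forms of degree $q$, since neither the highest nor the lowest order terms of their squares can cancel. Thus $\fp(d,2q)=\max_Q\ell(Q)$.

\begin{lemma}[\cite{CLR95,CDLR82}]\label{lem:length}
\leavevmode
\begin{enumerate}
\item[(i)] If $m\le\frac{q!}{(2q)!}d^q$, then the sums of $m$ squares are a Lebesgue null set in the space of forms of degree $2q$, and $\fp(d,2q)>m$.
\item[(ii)] If $d\ge3$, then $\fp(d,2q)\to\infty$ as $q\to\infty$.
\end{enumerate}
\end{lemma}

Part (i) is a dimension count: we have $m\binom{d+q-1}q<\binom{d+2q-1}{2q}$, while the cone of all sums of squares has nonempty interior. For part (ii), see also \cite[Section~1.3 and Corollary~3.5]{Sch17}.

\section{Lower Bounds}\label{sec:lower}

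Let $1\le j<k$. We say that the noise \emph{vanishes to order $j$} at $x_0$ if $|\bar G(x)|\le C\dist(x,x_0)^j$ for all $x\in M$. In this case we define its \emph{leading form} by
\begin{equation}\label{eq:Q}
Q(y):=\lim_{r\to0}r^{-2j}\bigl|\bar G(\exp_{x_0}(ry))^*y\bigr|^2,\qquad y\in T_{x_0}M\subset\R^N.
\end{equation}
By Taylor's formula, $Q$ is the squared norm of an $H$-valued form of degree $j+1$. Such a form takes values in a finite-dimensional subspace, so $Q$ is a sum of squares. The main result of this section is the following.

\begin{theorem}\label{thm:lower}
Assume $(\mathrm A_k)$ and consider an $(m,k)$-model. Then
\begin{equation}\label{eq:lower}
\liminf_{\eta\to0}\eta^{-(k+\beta)/(k-j)}\cE(\eta)>0
\end{equation}
in each of the following two cases.
\begin{enumerate}
\item[(i)] $\Sigma(x)$ is positive definite on $T_xM$ for every $x$, and $m<\nu(M)$. Here $j=0$, with $\beta=0$ if $f$ is constant and $\beta=\frac12$ otherwise.
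\item[(ii)] The noise vanishes to order $j$ at $x_0$, where $1\le j<k/2$, and $m<\ell(Q)$. Here $\beta=0$ if $\grad f(x_0)=0$ and $\beta=\frac12$ otherwise.
\end{enumerate}
\end{theorem}

In Section~\ref{sec:recover} we recover the diffusion matrix of a model from its weak error. In Section~\ref{sec:prooflower} we deduce Theorems~\ref{thm:lower} and~\ref{thm:intro1}.

\subsection{Recovering the diffusion matrix}\label{sec:recover}
As processes in $\R^N$, both $X^\eta$ and $Y^\eta$ are $M$-valued solutions to It\^o equations
\begin{equation}\label{eq:Ito}
dS_t=b(S_t)\,dt+\sigma(S_t)\,dW_t,\qquad\|b\|_{\cC^1(M)}+\|\sigma\|_{\cC^k(M)}\le L,
\end{equation}
with $L$ independent of $\eta$. For $Y^\eta$ we have $\sigma=F^\eta$ and $b=F_0^\eta+\frac12\sum_{i=1}^m(DF_i^\eta)F_i^\eta$, where $D$ is the differential of an $\R^N$-valued map. For $X^\eta$, the analogous formula gives $\sigma=\sqrt\eta\,\bar G$ and $b=-\grad f+O(\eta)$. The Riemannian and Euclidean distances on $M$ are comparable, so $b$ and $\sigma$ are uniformly Lipschitz for both. The constants in the next two lemmas depend only on $M$, $k$ and $L$.

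\begin{lemma}\label{lem:short}
There are $C,t_0>0$ such that the following holds for the solution to \eqref{eq:Ito} started at $x\in M$ and all $t\in(0,t_0]$.
\begin{enumerate}
\item[(i)] With $\mu:=t|b(x)|+\sqrt t\,|\sigma(x)|$, we have
\[
\sup_{s\le t}\|S_s-x\|_{L^{2k}}\le C\mu\qquad\text{and}\qquad\mu\le C\|S_t-x\|_{L^2}.
\]
\item[(ii)] With $\omega:=\sup_{s\le t}\|\sigma(S_s)-\sigma(x)\|_{L^2}$, every unit vector $v\in\R^N$ satisfies
\[
\bigl|t^{-1/2}\sd\langle v,S_t\rangle-|\sigma(x)^*v|\bigr|\le C\bigl(t|\sigma(x)|+\omega\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i): For $s\le t\le1$, the Burkholder--Davis--Gundy inequality and the Lipschitz bounds give
\[
\|S_s-x\|_{L^{2k}}^2\le C\mu^2+C\int_0^s\|S_u-x\|_{L^{2k}}^2\,du.
\]
Gronwall's inequality yields the first estimate. It implies
\[
\|S_t-x-tb(x)-\sigma(x)W_t\|_{L^2}\le C\sqrt t\,\mu.
\]
Since $\|tb(x)+\sigma(x)W_t\|_{L^2}\ge\mu/\sqrt2$, the second estimate follows if $t_0$ is small.

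(ii): We have
\begin{equation}\label{eq:centered}
S_s-\E S_s=\sigma(x)W_s+\int_0^s\bigl(b(S_u)-\E b(S_u)\bigr)du+\int_0^s\bigl(\sigma(S_u)-\sigma(x)\bigr)dW_u.
\end{equation}
Put $\varphi(s)=\|S_s-\E S_s\|_{L^2}$. Comparison with an independent copy of $S_u$ shows that $\|b(S_u)-\E b(S_u)\|_{L^2}\le C\varphi(u)$. By Gronwall's inequality, $\varphi(s)\le C\sqrt t(|\sigma(x)|+\omega)$ for $s\le t$. At $s=t$, the two integrals in \eqref{eq:centered} therefore have $L^2$-norm at most $Ct^{3/2}(|\sigma(x)|+\omega)+\sqrt t\,\omega$. Since $\|\langle v,\sigma(x)W_t\rangle\|_{L^2}=\sqrt t\,|\sigma(x)^*v|$, the claim follows.
\end{proof}

The Lipschitz bound for $\omega$ is too crude for our purpose. We need a bound that is proportional to the local size of $\sigma$.

\begin{lemma}\label{lem:growth}
There are $C,r_0>0$ such that for all $x_0\in M$, $r\in(0,r_0]$, $x\in B_r(x_0)$ and $y\in M$
\[
|\sigma(y)-\sigma(x)|\le C\Lambda\Bigl(\frac{|y-x|}r+\frac{|y-x|^k}{r^k}\Bigr),\qquad\text{where }\Lambda:=\sup_{B_r(x_0)}|\sigma|+r^k.
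\]
\end{lemma}

\begin{proof}
Let $3r_0$ be less than the injectivity radius, and use normal coordinates $z$ on $B_{2r_0}(x_0)$. The Taylor polynomial of $\sigma$ of degree $k-1$ at $0$ is bounded by $C\Lambda$ for $|z|\le r$. After rescaling, the equivalence of norms on polynomials of degree $k-1$ gives $|D^l\sigma(0)|\le C\Lambda r^{-l}$ for $l<k$. We also have $|D^k\sigma|\le C\le C\Lambda r^{-k}$. Hence
\[
|D\sigma(z)|\le C\Lambda r^{-1}(1+|z|/r)^{k-1}\qquad\text{for }|z|\le2r_0.
\]
If $y\in B_{2r_0}(x_0)$, we integrate this along the segment from $x$ to $y$. Otherwise $|y-x|$ is bounded below, and the claim follows from $|\sigma|\le L$ and $\Lambda\ge r^k$.
\end{proof}

\begin{proposition}\label{prop:recover}
Assume $(\mathrm A_k)$. Let $0\le j<k/2$ be an integer, $\beta\in\{0,\frac12\}$ and $p=(k+\beta)/(k-j)$. Suppose that an $(m,k)$-model satisfies $\cE(\eta)=o(\eta^p)$ along a sequence $\eta\to0$. Let $x_\eta\in M$ be points such that $|\bar G|\le C\dist(\cdot,x_\eta)^j$ with $C$ independent of $\eta$. If $\beta=0$, assume also that $\grad f(x_\eta)=0$. Then, along this sequence, there are radii $r=r_\eta\to0$ such that $h:=\sqrt\eta\,r^j$ satisfies $r^k=o(h)$ and
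\begin{equation}\label{eq:recover}
\sup_{x\in B_r(x_\eta)}\ \sup_{v\in\R^N,\,|v|=1}\Bigl||F^\eta(x)^*v|-\sqrt\eta\,|\bar G(x)^*v|\Bigr|=o(h).
\end{equation}
\end{proposition}

\begin{proof}
Since $2j\le k-1$ and $k\ge2$, we have $1\le p<2$ and $k-j\ge2$. Thus $\delta:=\cE(\eta)+\eta^2=o(\eta^p)$. By Theorem~\ref{thm:GKR}, the first and second moments of $X_t^\eta(x)$ and $Y_t^\eta(x)$ differ by at most $C\delta$ for all $x\in M$ and $t\in\eta\N\cap[0,T]$.

Choose $\kappa=\kappa_\eta\to0$ so slowly that $\kappa\ge1/\log(1/\eta)$ and $\delta=o(\kappa^{2j+2}\eta^p)$. Set
\[
r:=\kappa\,\eta^{1/(2(k-j))},\qquad t:=\eta\,\lceil\kappa r^{2\beta}/\eta\rceil.
\]
Then $r\ge\kappa\eta^{1/4}$, so $\sqrt\eta=o(r)$ and $t\sim\kappa r^{2\beta}\to0$. Moreover, $r^k=\kappa^{k-j}h=o(h)$ and $th^2\ge\kappa^{2j+2}\eta^p$. Consequently,
\begin{equation}\label{eq:delta}
\delta=o(th^2)\qquad\text{and}\qquad\delta=o(r^2).
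\end{equation}
The estimates below are uniform in the starting point $x\in B_r(x_\eta)$ and in $|v|=1$.

We first show that both processes move by $o(r)$ up to time $t$. For both values of $\beta$ we have $t|\grad f(x)|\le C\kappa r$. Lemma~\ref{lem:short}(i) therefore gives $\|X_t^\eta-x\|_{L^2}=o(r)$. Comparing moments and using \eqref{eq:delta}, we get $\|Y_t^\eta-x\|_{L^2}=o(r)$. The two inequalities of Lemma~\ref{lem:short}(i) now yield
\[
\sup_{s\le t}\|S_s-x\|_{L^{2k}}=o(r)\qquad\text{for }S=X^\eta\text{ and }S=Y^\eta.
\]

Let $\Lambda_X$ and $\Lambda_Y$ be the quantity $\Lambda$ of Lemma~\ref{lem:growth} for the two processes, with center $x_\eta$. That lemma gives $\omega=o(\Lambda)$ in both cases. By Lemma~\ref{lem:short}(ii),
\begin{align*}
t^{-1/2}\sd\langle v,X_t^\eta\rangle&=\sqrt\eta\,|\bar G(x)^*v|+o(\Lambda_X),\\
t^{-1/2}\sd\langle v,Y_t^\eta\rangle&=|F^\eta(x)^*v|+o(\Lambda_Y).
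\end{align*}
The two variances differ by at most $C\delta$, so the standard deviations differ by at most $\sqrt{C\delta}=o(\sqrt t\,h)$. The assumption on $\bar G$ gives $\Lambda_X=O(h)$. Therefore
\begin{equation}\label{eq:absorb}
|F^\eta(x)^*v|=\sqrt\eta\,|\bar G(x)^*v|+o(h)+o(\Lambda_Y).
\end{equation}
Taking the supremum over $x$ and $v$, we find $\Lambda_Y\le Ch+o(\Lambda_Y)$. Hence $\Lambda_Y=O(h)$, and \eqref{eq:absorb} becomes \eqref{eq:recover}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Theorem~\ref{thm:intro1}}\label{sec:prooflower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that \eqref{eq:lower} fails. Then $\cE(\eta)=o(\eta^{(k+\beta)/(k-j)})$ along a sequence.

(i): Since $m<\nu(M)$, there are points $x_\eta$ and unit vectors $v_\eta\in T_{x_\eta}M$ with $F^\eta(x_\eta)^*v_\eta=0$. Proposition~\ref{prop:recover} with $j=0$ gives $|\bar G(x_\eta)^*v_\eta|\to0$. This is impossible, because $\Sigma$ is uniformly positive definite by compactness.

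(ii): Apply Proposition~\ref{prop:recover} with $x_\eta=x_0$. On the closed unit ball of $T_{x_0}M$, define
\[
\phi_i^\eta(y):=h^{-1}F_i^\eta(\exp_{x_0}(ry))\in\R^N,\qquad i=1,\dots,m.
\]
These maps are uniformly bounded by \eqref{eq:recover}. They differ from their Taylor polynomials of degree $k-1$ by $O(r^k/h)=o(1)$. Along a subsequence, they therefore converge uniformly to polynomial maps $\phi_i$. Taking $x=\exp_{x_0}(ry)$ and $v=y/|y|$ in \eqref{eq:recover}, and recalling \eqref{eq:Q}, we obtain
\[
Q(y)=\sum_{i=1}^m\langle\phi_i(y),y\rangle^2\qquad\text{for }0<|y|\le1.
\]
This is then an identity of polynomials, which contradicts $m<\ell(Q)$.
\end{proof}

Case (i) with $\beta=0$ applies to $\tilde f(x,\xi)=\langle\xi,x\rangle$, where $\xi$ is uniform on the signed coordinate vectors of $\R^N$. Indeed, here $f=0$ and $\Sigma=N^{-1}\id$. Since the gradient flow has order $1$, this proves that $p_k(M,m)=1$ for $m<\nu(M)$.

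\begin{proof}[Proof of Theorem~\ref{thm:intro1}]
(i): Let $x_0$ be a minimizer of $f$ and $n=\fp(d,2j+2)$. Choose forms $q_1,\dots,q_n$ of degree $j+1$ on $T_{x_0}M$ with $\ell(\sum_iq_i^2)=n$, and functions $\psi_i\in\cC^\infty(M)$ that equal $q_i\circ\exp_{x_0}^{-1}$ near $x_0$. Let $\tilde f$ be uniformly distributed on the $2n$ functions $f\pm\psi_i$. As vectors in $\R^N$,
\[
\grad\psi_i(\exp_{x_0}(ry))=r^j\grad q_i(y)+O(r^{j+1}).
\]
The noise thus vanishes to order $j$ at $x_0$. By Euler's identity, its leading form is $Q=\frac{(j+1)^2}n\sum_iq_i^2$. Theorem~\ref{thm:lower}(ii) with $\beta=0$ gives the claim.

(ii): Choose pairwise disjoint open balls in $M$ with centers $x_1,x_2,\dots$. For each $j$, construct functions $\psi_{j,i}$, $i\le n_j:=\fp(d,2j+2)$, as in (i), but centered at $x_j$ and supported in the $j$-th ball. Multiply them by a positive constant depending only on $j$, so that $\|\psi_{j,i}\|_{\cC_b^j(M)}\le1$. Let $\tilde f$ equal each of the functions $f\pm\psi_{j,i}$ with probability $2^{-j}/(2n_j)$. These functions form a bounded subset of every $\cC^l_b(M)$, so the problem is smooth. At $x_j$, the noise vanishes to order $j$ and its leading form has length $n_j$.

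Given an $(m,\infty)$-model, Lemma~\ref{lem:length}(ii) provides a $j$ with $n_j>m$. By Theorem~\ref{thm:lower}(ii), the bound \eqref{eq:lower} holds for every $k>2j$ with some $\beta\le\frac12$. Since $(k+\frac12)/(k-j)\to1$ as $k\to\infty$, the model has no weak order $p>1$.
\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}

We now construct models that attain the exponents of Theorem~\ref{thm:intro1}. By adding zero vector fields, one obtains the same orders for every larger $m$.

\begin{theorem}\label{thm:upper}
Assume $(\mathrm A_k)$ and let $1\le j<k$. There is an $(m_j,k)$-model of weak order $\min\{2,k/(k-j)\}$. If $\Sigma(x)$ is positive definite on $T_xM$ for every $x$, there is a $(\nu,k)$-model of weak order $2$.
\end{theorem}

We measure regularity at a scale $r\in(0,1]$ by means of the fields in \eqref{eq:frame}. For a word $w=a_1\cdots a_n$ in the letters $1,\dots,\nu$, put $|w|=n$ and $V_w=V_{a_1}\cdots V_{a_n}$. The empty word is included. For an operator-valued map $u$ on $M$, let
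\[
|u|_{l,r}:=\max_{|w|\le l}r^{|w|}\sup_M\|V_wu\|.
\]
This norm is nondecreasing in $r$, and $|\cdot|_{l,1}$ is equivalent to the $\cC^l$-norm. Moreover, $|uv|_{l,r}\le2^l|u|_{l,r}|v|_{l,r}$, and $u$ is Lipschitz with constant $\sqrt\nu\,|u|_{1,r}/r$.

\subsection{Bundles that are regular at a given scale}
The point of the first lemma is that it requires no bound on $A$ itself and no assumption on its rank.

\begin{lemma}\label{lem:graph}
Let $A:M\to L(\R^n,H)$ be smooth. Suppose that
\[
rV_aA=A\Gamma_a+R_a,\qquad a=1,\dots,\nu,
\]
with constant matrices $\|\Gamma_a\|\le1$ and with $|R_a|_{k-1,r}\le K$. Let $\Pi(x)$ be the orthogonal projection of $H\oplus\R^n$ onto the graph $\{(A(x)y,y):y\in\R^n\}$. Then $|\Pi|_{k,r}$ is bounded by a constant depending only on $k$ and $K$.
\end{lemma}

\begin{proof}
Let $J=\binom A{\id}$, so that $\Pi=J(J^*J)^{-1}J^*$ is smooth, and let $\pi:H\oplus\R^n\to\R^n$ be the coordinate projection. Then $\Pi=J\pi\Pi$ and
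\[
rV_aJ=J\Gamma_a+\tilde R_a,\qquad\text{where }\tilde R_a=\binom{R_a}{-\Gamma_a}.
\]
Differentiating $(\id-\Pi)J=0$ gives $(rV_a\Pi)J=(\id-\Pi)\tilde R_a$. Multiplying by $\pi\Pi$ from the right, we get
\[
(rV_a\Pi)\Pi=(\id-\Pi)\tilde R_a\pi\Pi=:\Delta_a.
\]
Since $\Pi=\Pi^2=\Pi^*$, it follows that $rV_a\Pi=\Delta_a+\Delta_a^*$. For $l<k$, this identity bounds $|\Pi|_{l+1,r}$ in terms of $K$, $l$ and $|\Pi|_{l,r}$. As $|\Pi|_{0,r}=1$, the claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:extension}
Let $P$ and $P'$ be smooth fields of orthogonal projections on Hilbert spaces $\cH$ and $\cH'$, of finite ranks $n\ge1$ and $n'\ge n+d$. Suppose that $|P|_{k,r},|P'|_{k,r}\le K$. Then there is a smooth $U:M\to L(\cH,\cH')$ with
\[
U^*U=P,\qquad P'U=U,\qquad|U|_{k,r}\le C,
\]
where $C$ depends only on $M$, $V$, $k$, $K$, $n$ and $n'$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on the listed quantities. In particular, they do not depend on $r$. Choose $c>0$ so that $2c$ is less than the injectivity radius and, on every ball of radius $cr$, the fields $P$ and $P'$ are within $\frac14$ of their values at the center. A maximal $cr$-separated set $\{x_\alpha\}$ gives a cover of $M$ by the balls $B_\alpha=B_{cr}(x_\alpha)$. Take smooth cutoffs $0\le\chi_\alpha\le1$ that equal $1$ on $B_\alpha$, are supported in $B_{2cr}(x_\alpha)$ and satisfy $|\chi_\alpha|_{k,r}\le C$. By volume comparison, each doubled ball meets boundedly many others. We can therefore split the indices into a fixed number $i_0$ of classes, such that the doubled balls within each class are disjoint.

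Let $\mathcal M_x$ be the $nn'$-dimensional space of operators $E$ with $E=P'(x)EP(x)$. For $x\in B_\alpha$ and $E\in\mathcal M_{x_\alpha}$ we have $\|P'(x)EP(x)-E\|\le\frac12\|E\|$. Thus
\begin{equation}\label{eq:iso}
\mathcal M_{x_\alpha}\to\mathcal M_x,\qquad E\mapsto P'(x)EP(x),
\end{equation}
is an isomorphism of norm at most $1$ whose inverse has norm at most $2$. Let $s(E)$ be the $n$-th largest singular value of $E$. It is $1$-Lipschitz in the operator norm.

Starting from $\Theta_0=0$ and $\tau_0=1$, we construct fields $\Theta_i$ and constants $\tau_i\in(0,1]$ such that $s(\Theta_i)\ge\tau_i$ on the balls of the first $i$ classes. We take
\[
\Theta_i=\Theta_{i-1}+\sum_{\alpha\text{ in class }i}\chi_\alpha P'E_\alpha P,\qquad E_\alpha\in\mathcal M_{x_\alpha},\quad\|E_\alpha\|\le\tau_{i-1}/2.
\]
For every such choice, $|\Theta_i|_{k,r}\le C$, and $s(\Theta_i)\ge\tau_{i-1}/2$ on the balls of the earlier classes.

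Fix $\alpha$ in class $i$. On $B_\alpha$, the field $\Theta_i$ involves none of the other new operators. Draw $E_\alpha$ uniformly from its admissible ball and fix $x\in B_\alpha$. In orthonormal bases of the ranges of $P(x)$ and $P'(x)$, the operator $\Theta_i(x)$ is a random $n'\times n$ matrix. By \eqref{eq:iso}, its norm and its density are bounded by constants. If $s(\Theta_i(x))\le2\tau$, then some column lies within $2\sqrt n\,\tau$ of the span of the other $n-1$ columns. By Fubini's theorem, for $\tau\le1$ this has probability at most
\[
C\tau^{n'-n+1}\le C\tau^{d+1}.
\]
Since $\Theta_i$ is $C/r$-Lipschitz, there is a deterministic net of at most $C\tau^{-d}$ points in $B_\alpha$ such that $s(\Theta_i)>2\tau$ on the net implies $s(\Theta_i)\ge\tau$ on $B_\alpha$. The probability of failure is therefore at most $C\tau$. For a small enough constant $\tau=\tau_i\le\tau_{i-1}/2$, a suitable $E_\alpha$ exists. This completes the induction.

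The field $\Theta=\Theta_{i_0}$ satisfies $\Theta=P'\Theta P$ and $s(\Theta)\ge\tau_{i_0}$ on $M$. Hence $\Theta^*\Theta+\id-P$ commutes with $P$ and has its spectrum in a fixed compact subset of $(0,\infty)$. Set
\[
U=\Theta(\Theta^*\Theta+\id-P)^{-1/2}.
\]
Then $U^*U=P$ and $P'U=U$. The bound on $|U|_{k,r}$ follows by differentiating the Cauchy integral for the inverse square root.
\end{proof}

\subsection{Approximate factorization of the covariance}

\begin{proposition}\label{prop:factor}
Let $1\le j<k$ and $u\in\cC^k(M;L(\R^\nu,H))$. There is a constant $C$ such that for every $r\in(0,1]$ there is a smooth $\Phi:M\to L(\R^\nu,\R^{m_j})$ with
\[
\sup_M\|\Phi^*\Phi-u^*u\|\le C(r^{2j}+r^k)\qquad\text{and}\qquad|\Phi|_{k,1}\le Cr^{j-k}.
\]
\end{proposition}

\begin{proof}
We use the standard smoothing obtained from a partition of unity and convolution in charts with a kernel whose moments of orders $1,\dots,k$ vanish. It gives smooth maps $u^{(r)}$ with
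\begin{equation}\label{eq:smooth}
|u-u^{(r)}|_{k,r}\le Cr^k,\qquad|u^{(r)}|_{l,1}\le C_l\,r^{-(l-k)_+}\quad\text{for all }l\ge0.
\end{equation}

\emph{The case $j=1$.} Take $\Phi=((u^{(r)})^*u^{(r)}+r^2\id)^{1/2}$. The first estimate follows from \eqref{eq:smooth}. For the second, note that $\Phi$ is the lower right block of $\varphi(\hat u)$, where
\[
\varphi(\lambda)=\sqrt{\lambda^2+r^2},\qquad\hat u=\begin{pmatrix}0&u^{(r)}\\(u^{(r)})^*&0\end{pmatrix}.
\]
The spectrum of $\hat u$ has at most $2\nu+1$ points. Differentiation of the Cauchy integral gives the Daleckii--Krein formula \cite{DK65}: the $l$-th derivative of the operator function $\varphi$ at $\hat u$, in directions $E_1,\dots,E_l$, is a sum of at most $l!(2\nu+1)^{l+1}$ terms
\[
\varphi[\lambda_0,\dots,\lambda_l]\,P_0E_{\pi(1)}P_1\cdots E_{\pi(l)}P_l.
\]
Here $\pi$ is a permutation and $P_i$ is the spectral projection of an eigenvalue $\lambda_i$. For $l\ge1$, the divided difference $\varphi[\lambda_0,\dots,\lambda_l]$ is bounded by $\sup_\R|\varphi^{(l)}|\le Cr^{1-l}$. The chain rule gives $|\Phi|_{k,1}\le Cr^{1-k}$.

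Now let $j\ge2$, $n=\nu+\dots+\nu^j$ and $m=m_j=2n+d$. We work with the scales $r_i=\rho^i$, $i\ge0$, where $\rho\in(0,\frac12]$ will be fixed in Step~2. Write $u_i=u^{(r_i)}$.

\emph{Step 1: The bundles.} Identify $\R^n$ with $\bigoplus_{|w|<j}\R^\nu$ and define the rescaled jets $A_i:M\to L(\R^n,H)$ by
\[
A_iy=\sum_{|w|<j}r_i^{|w|-j}(V_wu_i)y_w.
\]
Let $\Gamma_a$ be the shift given by $(\Gamma_ay)_{aw}=y_w$ for $|w|<j-1$, all other components being zero. Then $\|\Gamma_a\|\le1$ and
\[
r_iV_aA_i=A_i\Gamma_a+R_{i,a},\qquad R_{i,a}y=\sum_{|w|=j-1}(V_{aw}u_i)y_w.
\]
Since $j\le k$, \eqref{eq:smooth} gives $|R_{i,a}|_{k-1,r_i}\le C$. For two consecutive scales, we have
\[
r_{i+1}V_a(A_i,A_{i+1})=(A_i,A_{i+1})\begin{pmatrix}\rho\Gamma_a&0\\0&\Gamma_a\end{pmatrix}+(\rho R_{i,a},R_{i+1,a}).
\]
Let $\cH=H\oplus\bigoplus_{i\ge0}\R^n$, and let $\iota_i$ be the inclusion of the $i$-th copy of $\R^n$. Let $\Pi_i$ be the orthogonal projection onto the range of $A_i+\iota_i$. Let $\hat\Pi_i$ be the orthogonal projection onto the sum of the ranges of $\Pi_i$ and $\Pi_{i+1}$. Each scale has its own copy of $\R^n$, so this sum is the graph of $(A_i,A_{i+1})$ and has dimension $2n$. Lemma~\ref{lem:graph} yields
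\begin{equation}\label{eq:K0}
|\Pi_i|_{k,r_i}\le K_0,\qquad|\hat\Pi_i|_{k,r_{i+1}}\le K_0,
\end{equation}
where $K_0$ depends neither on $i$ nor on $\rho$.

\emph{Step 2: Compatible embeddings.} We claim that, for a suitable $K_1\ge2$ and $\rho=1/K_1$, there are smooth $U_i,\hat U_i:M\to L(\cH,\R^m)$ with
\begin{equation}\label{eq:compatible}
U_i^*U_i=\Pi_i,\qquad\hat U_i\Pi_i=U_i,\qquad\hat U_i\Pi_{i+1}=U_{i+1}
\end{equation}
and $|U_i|_{k,r_i},|\hat U_i|_{k,r_{i+1}}\le K_1$.

Lemma~\ref{lem:extension} with $P=\Pi_0$ and $P'=\id_{\R^m}$ provides $U_0$, with a bound $C_0$ that is independent of $\rho$. Suppose that $U_i$ has been constructed. Since $\|U_i\|=1$, passing to the next scale gives
\[
|U_i|_{k,r_{i+1}}\le\max\{1,\rho K_1\}=1.
\]
The projections $P=\hat\Pi_i-\Pi_i$ and $P'=\id-U_iU_i^*$ have ranks $n$ and $n+d$. Their $|\cdot|_{k,r_{i+1}}$-norms are at most $2K_0$ and $1+2^k$. Let $U$ be the field given by Lemma~\ref{lem:extension} at scale $r_{i+1}$, and set
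\[
\hat U_i=U_i+U,\qquad U_{i+1}=\hat U_i\Pi_{i+1}.
\]
We have $U\Pi_i=0$ and $U_i^*U=0$. Hence $\hat U_i\Pi_i=U_i$ and $\hat U_i^*\hat U_i=\hat\Pi_i$, and the latter implies $U_{i+1}^*U_{i+1}=\Pi_{i+1}$. By Lemma~\ref{lem:extension} and \eqref{eq:K0}, the $|\cdot|_{k,r_{i+1}}$-norms of $\hat U_i$ and $U_{i+1}$ are bounded by a constant $C_1$ that is independent of $i$, $\rho$ and $K_1$. The induction therefore closes with $K_1=\max\{2,C_0,C_1\}$. From now on, $\rho$ is fixed.

\emph{Step 3: The factors.} Let $e:\R^\nu\to\R^n$ be the inclusion of the summand indexed by the empty word. Put
\[
\gamma_i:=(A_i+\iota_i)\,r_i^je=u_i+r_i^j\iota_ie,\qquad\Phi_i:=U_i\gamma_i.
\]
Then $\Pi_i\gamma_i=\gamma_i$, so \eqref{eq:compatible} gives
\[
\Phi_i^*\Phi_i=u_i^*u_i+r_i^{2j}\id,\qquad\Phi_{i+1}-\Phi_i=\hat U_i(\gamma_{i+1}-\gamma_i).
\]
By the first identity and \eqref{eq:smooth}, $\|\Phi_i^*\Phi_i-u^*u\|\le C(r_i^{2j}+r_i^k)$. Moreover, $|\gamma_{i+1}-\gamma_i|_{k,r_{i+1}}\le Cr_i^j$ by \eqref{eq:smooth}. The second identity then shows that
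\[
|\Phi_{i+1}-\Phi_i|_{k,1}\le r_{i+1}^{-k}|\Phi_{i+1}-\Phi_i|_{k,r_{i+1}}\le Cr_{i+1}^{j-k}.
\]
Since $j<k$, summation gives $|\Phi_i|_{k,1}\le Cr_i^{j-k}$. For a given $r$, we take $\Phi=\Phi_i$, where $r_{i+1}<r\le r_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $p=\min\{2,k/(k-j)\}$. Apply Proposition~\ref{prop:factor} with $u=\bar G^*V$ and $r=\eta^{1/(2(k-j))}$, and set
\begin{equation}\label{eq:model}
F^\eta=\sqrt\eta\,V\Phi^*,\qquad F_0^\eta=-\grad f-\frac\eta2\nabla_{\grad f}\grad f-\frac12\sum_{i\ge1}\nabla_{F_i^\eta}F_i^\eta.
\end{equation}
Since $\sqrt\eta\,r^{j-k}=1$, this is an $(m_j,k)$-model. By \eqref{eq:frame} we have $Vu^*uV^*=\Sigma$, and hence
\[
\sup_M\|F^\eta(F^\eta)^*-\eta\Sigma\|\le C\eta(r^{2j}+r^k)\le C\eta^p.
\]
For the last step, note that $\eta r^{2j}=\eta^{k/(k-j)}$, that $r^k\le r^{2j}$ if $2j\le k$, and that $r^k\le\eta$ if $2j>k$.

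The generator of $Y^\eta$ is
\[
\cL^Y\psi=-\Bigl\langle\grad f+\frac\eta2\nabla_{\grad f}\grad f,\grad\psi\Bigr\rangle+\frac12\tr\bigl(F^\eta(F^\eta)^*\Hess\psi\bigr).
\]
The generator $\cL^X$ of the RSMF is given by the same formula with $\eta\Sigma$ in place of $F^\eta(F^\eta)^*$. Let $\cP^X$ and $\cP^Y$ be the corresponding semigroups. Both generators have $\cC^2$-coefficients, so two applications of It\^o's formula give
\[
\|(\cP_\tau^Y-\cP_\tau^X)\psi\|_\infty\le(C\tau\eta^p+C_\eta\tau^2)\|\psi\|_{\cC_b^4(M)},
\]
where only $C_\eta$ depends on $\eta$. Let $g\in\cC_b^4(M)$, $t\le T$ and $\tau=t/n$. A telescoping sum and Theorem~\ref{thm:GKR} yield
\[
\|\cP_t^Yg-\cP_t^Xg\|_\infty\le\sum_{i=0}^{n-1}\|(\cP_\tau^Y-\cP_\tau^X)\Psi_{i\tau}^\eta\|_\infty\le CT(\eta^p+C_\eta\tau).
\]
Letting $n\to\infty$ and adding the error $O(\eta^2)$ of the RSMF, we obtain $\cE_g(\eta)=O(\eta^p)$.

If $\Sigma$ is positive definite, then $\Sigma^{1/2}$ is of class $\cC^k$. We take $F^\eta=\sqrt\eta\,\Sigma^{1/2}V$ and define $F_0^\eta$ as in \eqref{eq:model}. Then $\cL^Y=\cL^X$, and the same argument gives order $2$. \qed

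\section{Examples}\label{sec:examples}

\subsection{Principal component analysis on the sphere}
Let $M=\mathbb S^d\subset\R^{d+1}$, so that $\nu\le d+1$. For data $z_1,\dots,z_n\in\R^{d+1}$ and an integer $q\ge2$, consider
\begin{equation}\label{eq:PCA}
\tilde f(x,\xi)=-\frac1q\langle z_\xi,x\rangle^q,\qquad\xi\text{ uniform on }\{1,\dots,n\}.
\end{equation}
For $q=2$ this is the PCA problem of \cite[Section~6.1]{GKR24} with one component. For $q=3$ one looks for the direction with the largest third moment. We assume that the features satisfy a linear relation, that is, the data lie in a hyperplane $x_0^\perp$ with $|x_0|=1$.

\begin{proposition}
Let $n$ be large enough in terms of $d$ and $q$. For Lebesgue-almost every $(z_1,\dots,z_n)\in(x_0^\perp)^n$ the following holds. If $k\ge2q-1$ and $m_{q-1}\le m\le\frac{q!}{(2q)!}d^q$, then the best weak order of an $(m,k)$-model for \eqref{eq:PCA} is exactly $k/(k-q+1)$.
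\end{proposition}

\begin{proof}
This order is attained by Theorem~\ref{thm:upper}. For the converse, note that
\[
\grad\tilde f(x,\xi)=-\langle z_\xi,x\rangle^{q-1}\bigl(z_\xi-\langle z_\xi,x\rangle x\bigr).
\]
Thus $x_0$ is a critical point of $f$, and the noise vanishes there to order $q-1$. In terms of the linear forms $\lambda_i=\langle z_i,\cdot\rangle$ on $x_0^\perp$, its leading form is
\[
Q=\frac1n\sum_{i=1}^n\lambda_i^{2q}-\Bigl(\frac1n\sum_{i=1}^n\lambda_i^q\Bigr)^2.
\]
The $2q$-th powers of linear forms span the forms of degree $2q$. Fix $z_1,\dots,z_{n_0}$ such that the $\lambda_i^{2q}$ are a basis, and set $z_i=0$ for $i>n_0$. At this data set, the derivative of $Q$ under the scaling of $z_i$, $i\le n_0$, is
\[
\frac{2q}n\Bigl(\lambda_i^{2q}-\frac1n\lambda_i^q\sum_{l\le n_0}\lambda_l^q\Bigr).
\]
For large $n$ these forms are again a basis. The polynomial map $(z_1,\dots,z_n)\mapsto Q$ is then a submersion at one point, and hence outside a null set. Preimages of null sets under this map are therefore null. By Lemma~\ref{lem:length}(i), $\ell(Q)>\frac{q!}{(2q)!}d^q$ for almost every data set, and Theorem~\ref{thm:lower}(ii) applies with $j=q-1$ and $\beta=0$.
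\end{proof}

For $k=5$ and such data, PCA thus has optimal order $5/4$ when $d+1\le m\le d^2/12$. The cubic problem has optimal order $5/3$ when $13d^2\le m\le d^3/120$. The sign in \eqref{eq:PCA} plays no role in the proof. With the opposite sign and $q=2$, one fits a hyperplane to the data by least squares. The obstruction then sits at the global minimizer, where every sample is fitted exactly.

\subsection{Principal component analysis on the Grassmann manifold}
The loss $-\frac12\langle z,x\rangle^2$ is even in $x$, so it is also defined on the Grassmann manifold of lines $\R\mathrm P^d$. Suppose now that $z$ has a density on $\R^{d+1}$ with bounded support. For a unit vector $x$ and $0\ne v\perp x$, the nonconstant polynomial $\langle z,x\rangle\langle z,v\rangle$ has positive variance. Hence $\Sigma$ is positive definite. By Theorems~\ref{thm:lower}(i) and~\ref{thm:upper}, an $(m,k)$-model of order $2$ exists if and only if $m\ge\nu(\R\mathrm P^d)$. For smaller $m$, the order is at most $1+\frac1{2k}$.

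If $d\ge2$ is a power of two, then $\R\mathrm P^d$ is not parallelizable and its immersion dimension is $2d-1$, see \cite[\S4]{MS74}. For the same algorithm, order $2$ therefore takes $d+1$ Brownian motions if the SDE is posed on the sphere, and $2d-1$ if it is posed on the Grassmann manifold.

\appendix

\section{Notation}\label{sec:notation}
We write $\nabla$ for the Levi-Civita connection, $\dist$ for the Riemannian distance and $B_r(x)$ for the closed geodesic ball. The symbol $|\cdot|$ denotes Euclidean, Hilbert and Hilbert--Schmidt norms, $\|\cdot\|$ the operator norm, and $\sd$ the standard deviation.

As in \cite{GKR24}, $\cC_b^l(M)$ and $\fX_b^l(M)$ are the spaces of functions and vector fields of class $\cC^l$, normed by the suprema of their covariant derivatives up to order $l$. Since $M$ is compact, a measurable random vector field $G$ lies in $\tilde\fX_b^l(M)$ exactly when $G(\cdot,\xi)$ is of class $\cC^l$ for almost every $\xi$ and $\int\|G(\cdot,\xi)\|_{\fX_b^l(M)}^2\,\vartheta(d\xi)<\infty$.

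A uniform second order retraction \cite[Definition~2.1]{GKR24} is a $\cC^3$-map $\retr:TM\to M$ with two properties. First, every curve $\gamma_t=\retr_x(tv)$ starts at $x$ with velocity $v$ and zero covariant acceleration. Second, $\dot\gamma_t$ and its first two covariant derivatives are bounded, uniformly in $x\in M$, $t\ge0$ and $|v|=1$.

\end{document}
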